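\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\C}{\mathtt{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\om}{\mathtt{om}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\val}{\mathtt{val}}

\title{The Exact Price of Coherence for Sample-based Explainers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sufficient reasons computed from a dataset may contradict one another. Amgoud, Cooper and Debbaoui showed that a \emph{coherent} explainer, one that always answers and never contradicts itself, must give up subset-minimality. We determine how many literals this costs. Suppose that there are $n$ features, with arbitrary finite domains and any number of classes, and that every instance of the dataset has a sample-based sufficient reason with at most $k$ literals. We prove that the best explanation length that a coherent explainer can guarantee is exactly $n-t(n,k)$, where $t(n,k)$ is the largest $t$ such that, in some tournament on $n$ players, every $k$ players are beaten by at least $t$ common opponents. For fixed $k$ this length is $(1-2^{-k})n+o(n)$, an estimate that also holds with two classes. It equals $n$, so that an instance may have to serve as its own explanation, precisely when $n$ is below the Erd\H{o}s--Sch\"utte number $f(k)$. The optimum is attained by a new family of \emph{tournament explainers}. The hard datasets are exponentially large and have domains of size $n^{O(k)}$. For the mean length over a dataset, we show that the best guarantee is $k(n+1)/(k+1)$, up to an additive $k/(n-k+1)$. This last bound needs only Boolean features, with one class per instance.
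\end{abstract}

\section{Introduction}

A common way of explaining the decision of a classifier is to exhibit a \emph{sufficient reason}: a part of the instance that settles its class. When the classifier is a black box, sufficiency cannot in general be checked over the whole feature space in reasonable time. Sample-based explainers check it over a dataset instead \cite{Amg23,AMT23,CA23}. This is fast, but reasons given for different classes may then hold together at a point outside the dataset, where they predict contradictory decisions.

Amgoud, Cooper and Debbaoui \cite{ACD24} characterised the \emph{coherent explainers}, which answer every question and avoid such contradictions. Extending a result of Amgoud \cite{Amg23}, they proved that these explainers must sometimes include literals that the dataset alone does not require. They proposed three tractable ones. The \emph{trivial} explainer returns the whole instance, and they regard it as useless. The \emph{irrefutable} and \emph{surrogate} explainers are meant to improve on it, but come with no guarantee on length. For one animal of the zoo dataset, they return respectively 14 literals and a single literal, out of 16.

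This raises a quantitative question. Suppose that every instance has a sample-based sufficient reason with at most $k$ literals, out of $n$. How short can \emph{coherent} explanations be made? In particular, can the trivial explanation always be avoided when $k$ is much smaller than $n$?

We answer both questions by identifying the optimal length with a classical parameter of tournaments. Unless stated otherwise, domains are arbitrary finite sets and the number of classes is unrestricted. The paper makes five contributions.
\begin{itemize}
\item We introduce \emph{tournament explainers}. They are coherent and, unlike the irrefutable and surrogate explainers, counter-monotonic. Given the tournament, their explanations can be recognised in polynomial time.
\item We prove that the best tournament explainer is \textbf{exactly optimal} in the worst case, for all $n$ and $k$. The lower bound applies to every coherent explainer, whatever its running time or its access to the classifier. It uses exponentially large datasets with domains of size $n^{O(k)}$.
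\item We deduce that the trivial explanation can always be avoided if and only if some tournament on $n$ players has Sch\"utte's property $S_k$. For $k=3$, it may be unavoidable with 18 features, and is always avoidable with 19.
\item We show that, for fixed $k$, the optimal length is $(1-2^{-k})n+o(n)$, even with \textbf{two classes}. With two classes, the trivial explanation may be unavoidable as soon as $k\ge\log_2 n$.
\item We show that the optimal \textbf{mean} length is $k(n+1)/(k+1)$, up to an additive $k/(n-k+1)$. Here the lower bound uses Boolean features and one class per instance.
\end{itemize}

Section~\ref{sec:back} gives the background and defines the price of coherence. Section~\ref{sec:tour} presents tournament explainers, Section~\ref{sec:lower} the matching lower bounds, and Section~\ref{sec:ex} an example. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:rel} covers related work and open questions. Proofs are collected in the appendices.

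\section{Sample-based Explainers}\label{sec:back}

We use the framework of \cite{ACD24}. A \emph{theory} $\T$ consists of a set of features $\F=[n]=\{1,\dots,n\}$, a finite domain of at least two values for each feature, and a finite set $\C$ of at least two classes. A \emph{literal} is a pair $(i,v)$ with $v$ in the domain of feature $i$. A set of literals is \emph{consistent} if it does not give two values to a feature. An \emph{instance} $x$ is a set of literals giving exactly one value $x_i$ to each feature $i$. A \emph{classifier} $\kappa$ maps each instance to a class. Throughout, $n\ge2$ and $1\le k\le n$.

For $K\subseteq\F$, let $x_K=\{(i,x_i)\mid i\in K\}$. We write $\om(E)$ for the set of features \emph{omitted} by a set of literals $E$, and $\Delta(x,y)$ for the set of features on which $x$ and $y$ differ. For $E\subseteq x$ and $E'\subseteq y$, we have
\begin{equation}\label{eq:cons}
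E\cup E'\text{ is consistent}\iff\Delta(x,y)\subseteq\om(E)\cup\om(E').
\end{equation}

\begin{definition}
A \emph{sample} is a triple $\bS=\langle\T,\kappa,\D\rangle$, where the dataset $\D$ is a non-empty set of instances. A \emph{question} is a pair $\bQ=\langle\bS,x\rangle$ with $x\in\D$. An \emph{explainer} $\bL$ maps each question to a family of consistent sets of literals, called \emph{explanations}. The \emph{length} of an explanation is its number of literals.
\end{definition}

Table~\ref{tab:ax} recalls the axioms of \cite{ACD24} that we need. An explainer is \emph{coherent} if it satisfies Feasibility, Success and Coherence. This is shown in \cite{ACD24} to be equivalent to the original definition by envelopes.

\begin{table}[t]
\centering
\begin{tabular}{lp{10.5cm}}
\hline\hline
\emph{Feasibility} & Every $E\in\bL(\bS,x)$ is a subset of $x$.\\
\emph{Validity} & If $E\in\bL(\bS,x)$, $y\in\D$ and $E\subseteq y$, then $\kappa(y)=\kappa(x)$.\\
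\emph{Success} & $\bL(\bS,x)\neq\emptyset$.\\
\emph{Coherence} & If $E\in\bL(\bS,x)$, $E'\in\bL(\bS,y)$ and $\kappa(x)\ne\kappa(y)$, then $E\cup E'$ is inconsistent.\\
\emph{Counter-Monotonicity} & If $\bS'$ is $\bS$ with an enlarged dataset, then $\bL(\bS',x)\subseteq\bL(\bS,x)$.\\
\hline\hline
\end{tabular}
\caption{Axioms for an explainer $\bL$, required of all questions.}\label{tab:ax}
\end{table}

\begin{definition}
A \emph{weak abductive explanation} (dwAXp) of $x\in\D$ is a set $E\subseteq x$ such that every $y\in\D$ containing $E$ has class $\kappa(x)$. A sample is \emph{$k$-concise} if every $x\in\D$ has a dwAXp of length at most $k$.
\end{definition}

Any subset of $x$ that contains a dwAXp of $x$ is itself a dwAXp. We now define the quantity studied in the paper.

\begin{definition}
The \emph{cost} of a sample $\bS$ is
\[
\cost(\bS)=\min_{\bL\text{ coherent}}\ \max_{x\in\D}\ \min_{E\in\bL(\bS,x)}|E|.
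\]
The \emph{price of coherence} $W(n,k)$ is the largest cost of a $k$-concise sample with $n$ features. We write $W_2(n,k)$ for the same maximum over samples with two classes.
\end{definition}

The explainer may be tailored to the sample and is judged on its shortest answer, which makes lower bounds on the cost stronger. A cost of $n$ means that every coherent explainer gives, for some instance $x$, only the trivial explanation $x$.

A \emph{coherent selection} for $\bS$ is a family $(E_x)_{x\in\D}$ with $E_x\subseteq x$, such that $E_x\cup E_y$ is inconsistent whenever $\kappa(x)\ne\kappa(y)$. The next property restates the links between explainers, envelopes and surrogates established in \cite{ACD24}.

\begin{property}\label{pr:sel}
For a sample $\bS$ and an integer $w$, the following are equivalent.
\begin{enumerate}
\item $\cost(\bS)\le w$.
\item $\bS$ has a coherent selection whose members have length at most $w$.
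\item There is a classifier $\sigma$, equal to $\kappa$ on $\D$, such that every $x\in\D$ has a subset of length at most $w$ which determines $\sigma$ over the whole feature space.
\end{enumerate}
\end{property}

\section{Tournament Explainers}\label{sec:tour}

A \emph{tournament} $R$ on $\F$ specifies, for any two distinct features, which one \emph{beats} the other. No feature beats itself. Define
\[
B_R(K)=\{j\in\F\mid j\text{ beats every }i\in K\},\qquad
t_k(R)=\min_{|K|=k}|B_R(K)|,\qquad
t(n,k)=\max_R t_k(R).
\]
The set $B_R(K)$ is disjoint from $K$, and can only shrink when $K$ grows.

A tournament has \emph{Sch\"utte's property} $S_k$ if $t_k(R)\ge1$. Let $f(k)$ be the least number of players in such a tournament. It is known \cite{Erd63,SS65} that $f(1)=3$, $f(2)=7$, $f(3)=19$, and
\[
(k+2)2^{k-1}-1\le f(k)=O(k^22^k).
\]
The following estimates come from the classical arguments of \cite{Erd63,EM64}.

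\begin{proposition}\label{prop:t}
We have
\[
\frac{n-k}{2^k}-\sqrt{kn\ln n}\ \le\ t(n,k)\ \le\ \max\Big\{0,\ \frac{n+1}{2^k}-1\Big\}.
\]
For a uniformly random tournament $R$, the value $t_k(R)$ satisfies the lower bound with probability at least $1-n^{-k}$.
\end{proposition}

Our explainers start from a dwAXp and allow a feature to be omitted only if it beats every feature of that dwAXp.

\begin{definition}
Fix a tournament $R$ on the features of each theory. The \emph{tournament explainer} $\bL_R$ is given by
\[
\bL_R(\bS,x)=\{E\subseteq x\mid \om(E)\subseteq B_R(K)\text{ for some dwAXp }x_K\text{ of }x\}.
\]
\end{definition}

\begin{theorem}\label{th:upper}
Let $R$ be a tournament on $\F$.
\begin{enumerate}
\item $\bL_R$ satisfies all five axioms of Table~\ref{tab:ax}.
\item Given $R$ and the classes of the $m$ instances of $\D$, one can test whether $E\in\bL_R(\bS,x)$ in time $O(n^2+mn)$.
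\item Given $R$ and a dwAXp of $x$ of length at most $k$, one can find in time $O(kn)$ an explanation in $\bL_R(\bS,x)$ of length at most $n-t_k(R)$.
\end{enumerate}
\end{theorem}

For fixed $k$, a dwAXp of length at most $k$ can be found in polynomial time by enumeration, if there is one.

\begin{example}\label{ex:paley}
Let $n=7$, and let $j$ beat $i$ when $j-i\equiv1$, $2$ or $4\pmod 7$. Then $B_R(\{1\})=\{2,3,5\}$ and $B_R(\{2\})=\{3,4,6\}$. An instance with a dwAXp on features $1$ and $2$ may therefore omit feature $3$. Every pair of features is beaten by exactly one feature, so $W(7,2)\le6$.
\end{example}

\section{The Price of Coherence}\label{sec:lower}

A tournament explainer looks wasteful. In Example~\ref{ex:paley} it turns two literals into six, and it chooses the added features without looking at their values or at the other instances. We show that, in the worst case, this information is of no help.

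\subsection{From Patterns to Datasets}

We first describe a simplified problem, in which the omitted features may depend only on the class of an instance and on the features of its dwAXp.

\begin{definition}
A \emph{pattern} of size $N\ge1$ is a list $\Theta=((K_1,c_1),\dots,(K_N,c_N))$, where $K_a\subseteq\F$, $|K_a|=k$ and $c_a\in\C$. A \emph{scheme} for $\Theta$ is a list of sets $O_a\subseteq\F\setminus K_a$, for $a\in[N]$, such that
\[
c_a\ne c_b\quad\Longrightarrow\quad O_a\cap K_b=\emptyset\ \text{ or }\ O_b\cap K_a=\emptyset .
\]
The \emph{value} $\val(\Theta)$ is the maximum of $\min_a|O_a|$ over all schemes.
\end{definition}

Our main technical result turns any pattern into a dataset on which no coherent explainer does better than a scheme.

\begin{theorem}\label{th:transfer}
For every pattern $\Theta$ of size $N$, there is a $k$-concise sample $\bS$ with $n$ features, set of classes $\C$ and domains of size $64nkN^9+2$, such that $\cost(\bS)\ge n-\val(\Theta)$.
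\end{theorem}

The idea is as follows. A random hash function assigns a type $a$ to some instances, according to their values on $K_a$. From any coherent selection we extract a scheme at \emph{every} point $z$ of a grid, by inspecting the explanations of the instances that differ from $z$ in at most one feature. Each of these schemes treats some type badly. The set of points at which type $a$ is treated badly is described by $k$ functions, each of which ignores one feature of $K_a$. Such a set is almost independent of the hash function. Hence, for some $a$, it contains an instance that really has type $a$, and this instance has a long explanation.

\subsection{Worst-Case Length}

Apply Theorem~\ref{th:transfer} to the pattern in which every set of $k$ features has its own class. Any scheme for this pattern comes from a tournament, and we obtain our main result.

\begin{theorem}\label{th:main}
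For all $n$ and $k$,
\[
W(n,k)=n-t(n,k).
\]
The lower bound is attained with domains of size $n^{O(k)}$.
\end{theorem}

So a single tournament explainer, chosen without seeing the data, has the best possible worst-case length. Its tournament depends only on $n$ and $k$. Restricting to two classes leaves the leading term unchanged.

\begin{theorem}\label{th:two}
For all $n$ and $k$,
\[
n-\Big\lfloor\frac{n-1}{2^k}\Big\rfloor\ \le\ W_2(n,k)\ \le\ W(n,k)\ \le\ n-\frac{n-k}{2^k}+\sqrt{kn\ln n}.
\]
The lower bound holds with domains of size $n^{O(k)}$. In particular, both prices are $(1-2^{-k})n+o(n)$ for fixed $k$, and $W_2(n,k)=n$ whenever $n\le2^k$.
\end{theorem}

Since Theorem~\ref{th:main} is exact, it also tells us when the trivial explainer can be improved. Recall that a \emph{skew Hadamard matrix} of order $r$ is an $r\times r$ matrix $H$ with entries $\pm1$ such that $HH^{\top}=rI$ and $H+H^{\top}=2I$.

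\begin{theorem}\label{th:cons}
The following hold.
\begin{enumerate}
\item $W(n,k)=n$ \textbf{iff} $n<f(k)$.
\item $W(n,1)=\lfloor n/2\rfloor+1$.
\item For every integer $\lambda\ge1$, we have $W(4\lambda+3,2)\ge3\lambda+3$, with equality \textbf{iff} there is a skew Hadamard matrix of order $4\lambda+4$.
\end{enumerate}
\end{theorem}

Evaluating $W(n,k)$ in all cases thus includes both the Erd\H{o}s--Sch\"utte problem and the existence problem for skew Hadamard matrices.

\subsection{Small Domains and Mean Length}

The samples of Theorem~\ref{th:transfer} have large domains. For the exact results, some growth of the domains is necessary.

\begin{proposition}\label{prop:small}
If a $k$-concise sample has domains of size at most $q$ and $n\ge k+2k(q-1)^2$ features, then its cost is at most $n-1$.
\end{proposition}

Hence the least domain size that can force a trivial explanation with $n=2^k$ features lies between $2^{\Omega(k)}$ and $2^{O(k^2)}$. Boolean features nevertheless suffice to force long explanations, even on average.

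\begin{theorem}\label{th:mean}
The following hold.
\begin{enumerate}
\item For every $k$-concise sample with $n$ features, there are a transitive tournament $R$ and explanations $E_x\in\bL_R(\bS,x)$ whose mean length over $\D$ is at most $\frac{k(n+1)}{k+1}$. They can be found in polynomial time, given a dwAXp of length at most $k$ for each instance.
\item Let $\D$ consist of the Boolean instances with exactly $k$ ones, each in its own class. This sample is $k$-concise, and every coherent selection for it has mean length at least $\frac{k(n+1)}{k+1}-\frac{k}{n-k+1}$.
\end{enumerate}
\end{theorem}

In the first item, $R$ depends on the sample. The resulting explainer is still coherent, because Coherence only compares questions on the same sample.

\section{Worked Example}\label{sec:ex}

Let $n\ge3$ be odd. Consider $n$ species, each recognised by a Boolean trait that no other species has. The dataset is $\{e_1,\dots,e_n\}$, where $e_i$ has value $1$ on feature $i$ and $0$ elsewhere, and all classes are distinct. The set $\{(i,1)\}$ is a dwAXp of $e_i$, but any two of these sets are consistent.

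The irrefutable explainer of \cite{ACD24} keeps the dwAXps that are inconsistent with every dwAXp of every other class. A subset of $e_i$ that omits a feature $j\ne i$ is consistent with $\{(j,1)\}$. The subset that omits only $i$ is consistent with $\{(l,0)\mid l\ne j\}$, which is a dwAXp of $e_j$. So the only irrefutable explanation of $e_i$ is $e_i$ itself, of length $n$.

The surrogate explainer returns the sufficient reasons of a decision tree fitted to $\D$. Suppose that each leaf is reached by an instance of $\D$, as in the construction of \cite{ACD24}. Each test then separates one instance from those that remain, so the tree is a chain of $n-1$ tests. For the instance that answers $0$ to all of them, changing any tested feature changes the output. Its explanations have length at least $n-1$.

Now let $j$ beat $i$ when $(j-i)\bmod n$ lies between $1$ and $(n-1)/2$. The tournament explainer uses $(n+1)/2$ literals for each instance, which is optimal by Theorem~\ref{th:mean}. For $n=7$, it explains $e_1$ and $e_2$ by
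\[
\{(1,1),(5,0),(6,0),(7,0)\}\qquad\text{and}\qquad\{(2,1),(6,0),(7,0),(1,0)\},
\]
which disagree on feature $1$.

\section{Discussion}\label{sec:disc}

\begin{table}[t]
\centering
\begin{tabular}{lll|cc}
\hline\hline
Length & Domains & Classes & Lower bound & Upper bound\\
\hline
Worst case & arbitrary & arbitrary & $n-t(n,k)$ & $n-t(n,k)$\\
Worst case & arbitrary & two & $(1-2^{-k})n$ & $(1-2^{-k})n+o(n)$\\
Worst case & Boolean & arbitrary & $\frac{k(n+1)}{k+1}-o(1)$ & $(1-2^{-k})n+o(n)$\\[2pt]
Mean & Boolean or arbitrary & arbitrary & $\frac{k(n+1)}{k+1}-o(1)$ & $\frac{k(n+1)}{k+1}$\\[2pt]
\hline\hline
\end{tabular}
\caption{Best guaranteed length of coherent explanations on $k$-concise samples. Asymptotic terms are for fixed $k$ and $n\to\infty$.}\label{tab:sum}
\end{table}

Amgoud, Cooper and Debbaoui recommend keeping Success and Coherence at the expense of minimality. Table~\ref{tab:sum} shows what this choice can cost. Without Coherence, $k$ literals are enough. With it, the fraction of the features that can be omitted is about $2^{-k}$ if the guarantee must hold for every instance, and about $1/(k+1)$ if it need only hold on average.

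By Property~\ref{pr:sel}, the lower bounds also apply to the sufficient reasons of every classifier that fits the dataset. They cannot be circumvented by a richer family of surrogate models, or by exploring the feature space of $\kappa$.

These are worst-case statements. The datasets of Theorem~\ref{th:transfer} are exponentially large and are obtained by the probabilistic method. On a particular dataset, a surrogate tree may give much shorter explanations than a tournament. Also, we do not give an efficient construction of an exactly optimal tournament. A random one meets the upper bound of Theorem~\ref{th:two} with probability at least $1-n^{-k}$.

\section{Related Work and Conclusion}\label{sec:rel}

The closest works are \cite{Amg23,ACD24}, which establish the conflict between minimality, Success and Coherence but do not quantify it. The explainers of \cite{AMT23} avoid the conflict by dropping Success, and the sample-based explainers of \cite{CA23} by dropping Coherence.

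In query complexity, a sample is a partial function and a dwAXp is a certificate. Different notions of certificate for partial functions are known to be far apart: Chakraborty et al.\ \cite{CGG} record a gap from constant to linear between certificates that are valid on the domain and certificates whose subcube must stay inside it. Huffstutler et al.\ \cite{HKMP26} study the least complexity of a total extension of a partial function. By Property~\ref{pr:sel}, the cost is a measure of this kind, evaluated on the original domain. A linear gap alone is easy to obtain, as Section~\ref{sec:ex} shows, and we do not claim it as new. To our knowledge, the exact extremal function, its leading constant and its connection with tournaments were not known.

Several of our tools are borrowed. Property $S_k$ was studied by Erd\H{o}s \cite{Erd63}, and its version with several common opponents by Erd\H{o}s and Moser \cite{EM64} and by Szekeres and Szekeres \cite{SS65}; see \cite{Jef26} for a recent account. The pseudorandomness step in Theorem~\ref{th:transfer} is a variant of the fact that random functions have small discrepancy on cylinder intersections, from multiparty communication complexity \cite{BNS92}. The use of the minimax theorem for domination problems in tournaments is standard, see for example \cite{ABKKW06}. The count in the second item of Theorem~\ref{th:mean} is similar to the one that bounds the Stanley depth of squarefree Veronese ideals \cite{KSSY11}. The new step is the extraction of a scheme at every point of a grid from an arbitrary coherent explainer, in a form to which discrepancy applies.

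We have determined the worst-case price of coherence over arbitrary domains, and shown that tournament explainers attain it. Two questions remain open. For Boolean features and $k\ge2$, we only place the leading constant between $k/(k+1)$ and $1-2^{-k}$, and our lower bound uses many classes. We also do not know whether datasets of size polynomial in $n$ can force the constant $1-2^{-k}$ when $k\ge2$.

\appendix

\section{Proofs of Properties}

\begin{proof}[Proof of Property~\ref{pr:sel}]
\mbox{}

$\blacktriangleright$ $(1)\Leftrightarrow(2)$. Choosing a shortest explanation of a coherent explainer for each $x\in\D$ gives a coherent selection. Conversely, given a coherent selection, answer $\{E_x\}$ to each question $\langle\bS,x\rangle$, and give the trivial explanation on all other samples. This explainer is coherent, since the union of two distinct instances is inconsistent.

$\blacktriangleright$ $(2)\Leftrightarrow(3)$. Given a coherent selection, set $\sigma(z)=\kappa(x)$ whenever $E_x\subseteq z$, and define $\sigma$ arbitrarily elsewhere. Coherence makes $\sigma$ well defined. It equals $\kappa$ on $\D$, and each $E_x$ determines it. Conversely, subsets that determine different values of $\sigma$ are not contained in a common instance, so their union is inconsistent.
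\end{proof}

\section{Proofs of Propositions}

We use Hoeffding's inequality \cite{Hoe63}: if $X$ is a sum of at most $s$ independent $\{0,1\}$-valued variables and $\delta>0$, then each of the events $X\ge\mathbb{E}X+\delta$ and $X\le\mathbb{E}X-\delta$ has probability at most $e^{-2\delta^2/s}$.

\begin{proof}[Proof of Proposition~\ref{prop:t}]
\mbox{}

$\blacktriangleright$ In a random tournament, for a set $K$ of size $k$, the number $|B_R(K)|$ is a sum of $n-k$ independent indicators of mean $2^{-k}$. It falls below $(n-k)2^{-k}-\sqrt{kn\ln n}$ with probability at most $n^{-2k}$. There are at most $n^k$ sets $K$, which gives the lower bound and the stated probability.

$\blacktriangleright$ Let $R$ be any tournament and $V_0=\F$. While $l<k$ and $V_l\ne\emptyset$, choose $i_{l+1}\in V_l$ beaten by at most $(|V_l|-1)/2$ members of $V_l$, which is possible by averaging. Let $V_{l+1}$ be the set of these members. Then $V_l=B_R(\{i_1,\dots,i_l\})$ and $|V_{l+1}|+1\le(|V_l|+1)/2$. If some $V_l$ is empty, then $t_k(R)=0$. Otherwise, $t_k(R)\le|V_k|\le(n+1)2^{-k}-1$.
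\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
We use Haxell's theorem \cite{Hax01}: if a graph has maximum degree at most $d\ge1$ and its vertices are partitioned into parts of size at least $2d$, then it has an independent set with one vertex in each part.

For each $x\in\D$, fix a set $K_x$ of size $k$ such that $x_{K_x}$ is a dwAXp. Form a graph on the pairs $(x,j)$ with $x\in\D$ and $j\notin K_x$. Join $(x,j)$ to $(y,i)$ when $\kappa(x)\ne\kappa(y)$ and $\Delta(x,y)\subseteq\{i,j\}$. In that case $\Delta(x,y)$ meets both $K_x$ and $K_y$, so $i\in K_x\cap\Delta(x,y)$ and $j\in K_y\cap\Delta(x,y)$. A neighbour of $(x,j)$ is thus specified by a feature $i\in K_x$ and new values for $i$ and $j$. The degree is at most $k(q-1)^2$.

The pairs with a given $x$ form a part of size $n-k\ge2k(q-1)^2$. Take an independent set containing one pair $(x,j_x)$ for each $x$. By \eqref{eq:cons}, the sets $x_{\F\setminus\{j_x\}}$ form a coherent selection.
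\end{proof}

\section{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Say that $K$ \emph{witnesses} $E\in\bL_R(\bS,x)$ if $x_K$ is a dwAXp and $\om(E)\subseteq B_R(K)$. Since $K$ is disjoint from $B_R(K)$, we then have $x_K\subseteq E$.

$\blacktriangleright$ Feasibility holds by definition, and Validity follows from $x_K\subseteq E$. Success holds because $K=\F$ witnesses $E=x$. Counter-Monotonicity holds because a dwAXp for a larger dataset remains one for a smaller dataset.

For Coherence, let $K$ witness $E\in\bL_R(\bS,x)$ and let $K'$ witness $E'\in\bL_R(\bS,y)$, where $\kappa(x)\ne\kappa(y)$. As $x_K$ and $y_{K'}$ are dwAXps, there are $i\in K\cap\Delta(x,y)$ and $j\in K'\cap\Delta(x,y)$. Suppose that $E\cup E'$ is consistent. Since $i\notin\om(E)$, \eqref{eq:cons} gives $i\in\om(E')\subseteq B_R(K')$, so $i$ beats $j$. Symmetrically, $j$ beats $i$. This is impossible in a tournament.

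$\blacktriangleright$ Given $E\subseteq x$, compute in time $O(n^2)$ the set $K^*$ of features beaten by every member of $\om(E)$. We have $\om(E)\subseteq B_R(K)$ iff $K\subseteq K^*$. Hence $E\in\bL_R(\bS,x)$ iff $x_{K^*}$ is a dwAXp, which one pass over $\D$ decides in time $O(mn)$.

$\blacktriangleright$ Given a dwAXp $x_K$ with $|K|\le k$, return $x_{\F\setminus B_R(K)}$. Since $K$ is contained in a set of size $k$, we have $|B_R(K)|\ge t_k(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transfer}]
Let $v=\val(\Theta)$, so that $0\le v<n$, and put
\[
p=\frac1{2N^2},\qquad \varepsilon=\frac1{8N^4},\qquad q=\frac{nkN}{\varepsilon^2}=64nkN^9 .
\]

$\blacktriangleright$ \emph{Step 1: a hash function.}
Call a set $U\subseteq[q]^k$ \emph{simple} if
\[
U=\{u\in[q]^k\ :\ |A_1(u)\cap\dots\cap A_k(u)|\le v\}
\]
for some maps $A_1,\dots,A_k$ from $[q]^k$ to subsets of $\F$, where $A_l(u)$ does not depend on $u_l$. Each map has $2^{nq^{k-1}}$ possibilities. So there are at most $2^s$ simple sets, where $s=nkq^{k-1}$.

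If membership in $U$ does not depend on some coordinate $l$, then $U$ is simple. Indeed, take $A_l=\emptyset$ on $U$ and $A_l=\F$ outside $U$, and let the other maps be constantly $\F$.

We claim that there is a function $h:[q]^k\to[2N^2]$ such that
\begin{equation}\label{eq:hash}
\big|\,|U\cap h^{-1}(a)|-p|U|\,\big|\le\varepsilon q^k\qquad\text{for all simple $U$ and all $a\in[N]$.}
\end{equation}
Choose the values of $h$ independently and uniformly. By Hoeffding's inequality, a given pair $(U,a)$ violates \eqref{eq:hash} with probability at most $2e^{-2\varepsilon^2q^k}=2e^{-2Ns}$. The total probability of failure is at most $2N\cdot2^s\cdot e^{-2Ns}$. This is less than $1$, because $2N<e^{Ns}$ and $2^s<e^{Ns}$. Fix such an $h$.

\medskip
$\blacktriangleright$ \emph{Step 2: types.}
Give the grid $Z=[q]^n$ the uniform distribution. Let $z[K]\in[q]^k$ list the values of $z$ on $K$, in increasing order of the features. For $a\in[N]$, define
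\[
M_a=\{z\in Z\ :\ h(z[K_a])=a\},\qquad \D_a=M_a\setminus\bigcup_{b\ne a}M_b .
\]
Call $Y\subseteq Z$ \emph{$a$-simple} if, for every way of fixing the features outside $K_a$, the resulting subset of $[q]^k$ is simple. Averaging \eqref{eq:hash} over these fixings gives
\begin{equation}\label{eq:mix}
\big|\Pr[Y\cap M_a]-p\Pr[Y]\big|\le\varepsilon\qquad\text{for every $a$-simple $Y$.}
\end{equation}
Taking $Y=Z$ shows that $\Pr[M_a]\le p+\varepsilon$ for every $a$.

Let $a\ne b$. If $K_a=K_b$, then $M_a$ and $M_b$ are disjoint. Otherwise $K_a\setminus K_b$ contains a feature, on which membership in $M_b$ does not depend, so $M_b$ is $a$-simple. In both cases,
\[
\Pr[M_a\cap M_b]\le p(p+\varepsilon)+\varepsilon\le p^2+2\varepsilon .
\]
Therefore, if $Y$ is $a$-simple and $\Pr[Y]\ge1/N$, then
\[
\Pr[Y\cap\D_a]\ \ge\ \frac pN-\varepsilon-(N-1)(p^2+2\varepsilon)\ >\ \frac pN-Np^2-2N\varepsilon\ =\ \frac1{2N^3}-\frac1{4N^3}-\frac1{4N^3}\ =\ 0 .
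\]
We have proved that
\begin{equation}\label{eq:hit}
\text{every $a$-simple set of probability at least $1/N$ meets $\D_a$.}
\end{equation}
In particular, each $\D_a$ is non-empty.

\medskip
$\blacktriangleright$ \emph{Step 3: the sample.}
Give every feature the domain $[q]\cup\{*_0,*_1\}$, and fix two distinct classes $\gamma_0,\gamma_1\in\C$. The dataset $\D$ contains two kinds of instances:
\begin{itemize}
\item every $x\in\D_a$, for $a\in[N]$, with class $c_a$;
\item for every $x\in\D_a$, $i\in K_a$ and $r\in\{0,1\}$, the \emph{guard} obtained from $x$ by changing the value of feature $i$ to $*_r$, with class $\gamma_r$.
\end{itemize}
These classes are well defined, since the sets $\D_a$ are disjoint and a guard has exactly one starred value. Define $\kappa$ arbitrarily outside $\D$.

We check that the sample is $k$-concise. The starred literal of a guard is, on its own, a dwAXp. For $x\in\D_a$, we show that every instance of $\D$ containing $x_{K_a}$ lies in $\D_a$, so that $x_{K_a}$ is a dwAXp. If $y\in\D_b$ contains $x_{K_a}$, then $y\in M_a$, and hence $b=a$. Suppose that the guard obtained from $y\in\D_b$ at feature $i\in K_b$ contains $x_{K_a}$. Then $i\notin K_a$, because $x$ has no starred value. So $y$ also contains $x_{K_a}$, and $b=a$. This contradicts $i\in K_b\setminus K_a$.

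\medskip
$\blacktriangleright$ \emph{Step 4: a scheme at every point.}
Let $(E_x)_{x\in\D}$ be any coherent selection. For $x\in\D_a$ and $i\in K_a$, at least one of the two corresponding guards has a class other than $c_a$, and it differs from $x$ only on $i$. By \eqref{eq:cons}, $E_x$ cannot omit $i$. Thus
\begin{equation}\label{eq:key}
\om(E_x)\subseteq\F\setminus K_a\qquad\text{for all }x\in\D_a .
\end{equation}
For $z\in Z$, $a\in[N]$ and $i\in K_a$, define
\[
A_{a,i}(z)=\bigcup\big\{\om(E_x)\ :\ x\in\D_a,\ \Delta(x,z)\subseteq\{i\}\big\},\qquad
O_a(z)=\bigcap_{i\in K_a}A_{a,i}(z),
\]
where an empty union is $\emptyset$. The point $z$ need not belong to $\D$. By construction, $A_{a,i}(z)$ does not depend on $z_i$.

We claim that $(O_1(z),\dots,O_N(z))$ is a scheme for every $z\in Z$. By \eqref{eq:key}, $O_a(z)\subseteq\F\setminus K_a$. Suppose that $c_a\ne c_b$, and that there are $j\in O_a(z)\cap K_b$ and $i\in O_b(z)\cap K_a$.
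\begin{itemize}
\item As $i\in K_a$, we have $j\in A_{a,i}(z)$. So some $x\in\D_a$ satisfies $\Delta(x,z)\subseteq\{i\}$ and $j\in\om(E_x)$.
\item As $j\in K_b$, we have $i\in A_{b,j}(z)$. So some $y\in\D_b$ satisfies $\Delta(y,z)\subseteq\{j\}$ and $i\in\om(E_y)$.
\end{itemize}
Then $\Delta(x,y)\subseteq\{i,j\}\subseteq\om(E_x)\cup\om(E_y)$. By \eqref{eq:cons}, $E_x\cup E_y$ is consistent, although $\kappa(x)\ne\kappa(y)$. This contradiction proves the claim.

\medskip
$\blacktriangleright$ \emph{Step 5: a long explanation.}
By the claim and the definition of $v$, the sets
\[
Y_a=\{z\in Z\ :\ |O_a(z)|\le v\},\qquad a\in[N],
\]
cover $Z$. Choose $a$ with $\Pr[Y_a]\ge1/N$. The set $Y_a$ is $a$-simple, as shown by the $k$ maps $A_{a,i}$ with $i\in K_a$. By \eqref{eq:hit}, there is $x\in Y_a\cap\D_a$. This instance takes part in each of the unions defining $A_{a,i}(x)$, so $\om(E_x)\subseteq O_a(x)$. Hence $|E_x|\ge n-v$. As the coherent selection was arbitrary, Property~\ref{pr:sel} gives $\cost(\bS)\ge n-v$.
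\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\mbox{}

$\blacktriangleright$ Theorem~\ref{th:upper}, applied to a tournament with $t_k(R)=t(n,k)$, gives $W(n,k)\le n-t(n,k)$.

$\blacktriangleright$ Let $\Theta$ list all sets of $k$ features, each with its own class. (If $k=n$, add an unused class so that $|\C|\ge2$.) Its size is $N=\binom nk\le n^k$. By Theorem~\ref{th:transfer}, it suffices to show that $\val(\Theta)\le t(n,k)$.

Let $(O_K)_K$ be a scheme. Declare that $j$ beats $i$ whenever $i\in K$ and $j\in O_K$ for some $K$. No feature beats itself, since $O_K\cap K=\emptyset$. Suppose that $j$ beats $i$ because of $K$, and that $i$ beats $j$ because of $K'$. Then $j\in O_K\cap K'$ and $i\in O_{K'}\cap K$. Moreover $j\in K'\setminus K$, so $K$ and $K'$ have different classes. This contradicts the definition of a scheme.

The relation therefore extends to a tournament $R$. For every $K$ we have $O_K\subseteq B_R(K)$, so $\min_K|O_K|\le t_k(R)\le t(n,k)$.
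\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
The second inequality is immediate, and the third follows from Theorem~\ref{th:main} and Proposition~\ref{prop:t}. For the first, let $\Theta$ list all $2\binom nk$ pairs $(K,c)$ with $|K|=k$ and $c\in\C=\{0,1\}$. By Theorem~\ref{th:transfer}, it suffices to show that every scheme $(O_K^c)$ contains a set of size at most $(n-1)2^{-k}$.

For $c\in\{0,1\}$, let $G^c$ be the set of pairs $(i,j)$ such that $i\in K$ and $j\in O_K^c$ for some $K$. Neither set contains a pair $(i,i)$. By the definition of a scheme, we never have both $(i,j)\in G^0$ and $(j,i)\in G^1$. Define
\[
P(i,j)=\begin{cases}1&\text{if }(i,j)\in G^0,\\ 1/2&\text{if }i=j,\\ 0&\text{otherwise.}\end{cases}
\]
By the minimax theorem for zero-sum games, there is a probability distribution $\mu$ on $\F$ such that
\[
\sum_i\mu_iP(i,j)\le\tfrac12\ \text{ for all }j,\qquad\text{or}\qquad\sum_i\mu_i\big(1-P(j,i)\big)\le\tfrac12\ \text{ for all }j.
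\]
Take $c=0$ in the first case and $c=1$ in the second. Note that $(i,j)\in G^1$ implies $1-P(j,i)=1$, and that the term $i=j$ contributes $\mu_j/2$ to either sum. So in both cases
\[
\mu\big(\{i:(i,j)\in G^c\}\big)\le\frac{1-\mu_j}{2}\qquad\text{for all }j.
\]
Draw $i_1,\dots,i_k$ independently from $\mu$, and let $K$ be any set of $k$ features containing them. If $j\in O_K^c$, then $(i_l,j)\in G^c$ for every $l$. Consequently
\[
\mathbb{E}\,|O_K^c|\ \le\ \sum_j\Big(\frac{1-\mu_j}2\Big)^k\ \le\ 2^{-k}\sum_j(1-\mu_j)\ =\ \frac{n-1}{2^k},
\]
and some $K$ satisfies this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
By Theorem~\ref{th:main}, each item is a statement about $t(n,k)$.

$\blacktriangleright$ If $n<f(k)$, then $t(n,k)=0$ by definition. Adding a player who loses to everybody preserves property $S_k$, so $t(n,k)\ge1$ for all $n\ge f(k)$.

$\blacktriangleright$ Proposition~\ref{prop:t} gives $t(n,1)\le\lfloor(n-1)/2\rfloor$. For odd $n$, the cyclic tournament of Section~\ref{sec:ex} attains this bound. For even $n$, add a player who loses to everybody to the cyclic tournament on $n-1$ players.

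$\blacktriangleright$ Let $n=4\lambda+3$. Proposition~\ref{prop:t} gives $t(n,2)\le\lambda$. A tournament on $n$ players is \emph{doubly regular} if every player is beaten by exactly $2\lambda+1$ players and every pair by exactly $\lambda$ players. Reid and Brown \cite{RB72} proved that such a tournament exists iff there is a skew Hadamard matrix of order $n+1$. A doubly regular tournament has $t_2(R)=\lambda$, so it remains to prove the converse.

Suppose that $t_2(R)\ge\lambda$. For each $i$, the set $B_R(\{i\})$ is non-empty, and each of its members is beaten by at least $\lambda$ other members. Hence $|B_R(\{i\})|\ge2\lambda+1$. The mean of these sizes is $(n-1)/2=2\lambda+1$, so every player loses, and wins, exactly $2\lambda+1$ times. Counting pairs by their common opponents gives
\[
\sum_{|K|=2}|B_R(K)|=n\binom{2\lambda+1}2=\lambda\binom n2 .
\]
Every term is at least $\lambda$, so every term equals $\lambda$.
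\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mean}]
\mbox{}

$\blacktriangleright$ For each $x\in\D$, extend the given dwAXp to a dwAXp $x_{K_x}$ with $|K_x|=k$. Order the features uniformly at random, and let earlier features beat later ones. A feature outside $K_x$ precedes all of $K_x$ with probability $1/(k+1)$. So $E_x=x_{\F\setminus B_R(K_x)}$ has expected length
\[
n-\frac{n-k}{k+1}=\frac{k(n+1)}{k+1}.
\]
To find an order that does at least as well on average over $\D$, fix its features from first to last. At each step, choose the feature that maximises the conditional expectation of $\sum_x|B_R(K_x)|$. This expectation never decreases, and it can be computed in polynomial time. Indeed, if the current prefix meets $K_x$, then $|B_R(K_x)|$ is already determined. Otherwise its conditional expectation is $l+(n-l-k)/(k+1)$, where $l$ is the length of the prefix.

$\blacktriangleright$ The $k$ literals of value $1$ identify an instance of $\D$, so the sample is $k$-concise. Let $(E_x)$ be a coherent selection. To each pair $(x,j)$ with $j\in\om(E_x)$, associate the instance $z$ obtained from $x$ by flipping feature $j$. It contains $E_x$ and has $k+1$ or $k-1$ ones. All classes are distinct, so by coherence $z$ determines $x$, and then also $j$. Hence
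\[
\sum_{x\in\D}|\om(E_x)|\ \le\ \binom n{k+1}+\binom n{k-1}\ =\ \binom nk\Big(\frac{n-k}{k+1}+\frac k{n-k+1}\Big).
\]
Dividing by $|\D|=\binom nk$ and subtracting from $n$ gives the result.
\end{proof}

\end{document}
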